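# When Does Sum-of-Absolute-Values Predictive Control Stay Discrete-Valued under Fast Sampling?

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we ask whether model predictive control based on sum-of-absolute-values (SOAV) optimization remains discrete-valued as the sampling period $h$ tends to zero. We consider controllable single-input plants of order $n$ with nonsingular state matrix $A$, and symmetric alphabets of $2N-1$ letters including $0$. We first give an explicit sufficient condition for *chattering*: from an open set of initial states, the input switches on the order of $1/h$ times on a fixed time interval, and its weak limits lie outside the alphabet there. We then prove that every such plant with $n\ge4$ chatters, for all alphabets and positive weights, if the horizon is shorter than half the period of its fastest oscillation. For real spectra this covers all horizons. For nonresonant plants with $n\ge8$, or with $n\ge6$ and $N\ge3$, chattering occurs for all horizons outside a discrete set. For sufficiently short horizons we obtain a complete classification: discreteness survives the limit if and only if $n=1$, or $\det A>0$ and $n+N\le5$.

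## I. Introduction

Many actuators accept only finitely many input values, and each change of value costs energy, wear or communication. A discrete-valued controller is therefore judged both by the values it takes and by how often it switches.

Ikeda, Nagahara and Ono [1] design such controls by minimizing a convex *sum-of-absolute-values* (SOAV) cost. Under a normality assumption, they prove that the optimal control takes values in the prescribed alphabet, and they bound its number of switchings with a view to limiting the data rate. They also prove Lyapunov stability of the associated model predictive control (MPC) for every admissible choice of sampling instants. For the alphabet $\{0,\pm1\}$ the method reduces to maximum hands-off control [2]. Related convex constructions are multi-bang control [3] and multilevel control by duality [4].

These discreteness and switching results concern a single optimal control, which we call a *plan*. MPC applies only the beginning of each plan. If a switching near the beginning is recreated at every update, the loop becomes a pulse-width modulator whose carrier is the sampling clock. The plant then effectively receives an input outside the alphabet, and the switching rate grows without bound as the sampling gets faster. We ask for which plants and alphabets this happens.

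The closest earlier work is that of Oishi, Iwata and Nagahara [5]. Their Example 1 shows by simulation that receding-horizon $\ell^1$ control of a discretized second-order plant can give a non-sparse input, and they develop a different formulation that avoids this. Fast switching also appears in mixed-integer MPC [6], where it is introduced deliberately to round a relaxed plan. In our setting every plan is already exactly discrete-valued. We know of no earlier theorem that determines when replanning destroys this property.

We show that the loss of discreteness does not require instability or poorly chosen weights. It occurs for every normal plant of order at least four under an explicit horizon bound, and for nonresonant plants of high enough order at all but isolated horizons. For short horizons we determine all exceptions, and the answer depends only on the order, the size of the alphabet and the sign of $\det A$. For instance, a stable second-order plant then keeps a five-letter alphabet but not a seven-letter one. The proofs use the equivalent-control idea of sliding mode theory [7], [8] and zero counting in Chebyshev systems [9].

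Section II collects preliminaries, and Section III formulates the problem. Section IV proves the chattering theorems. Section V treats the cases in which discreteness is preserved and gives the classification. Section VI works out two examples, and Section VII concludes.

## II. Mathematical Preliminaries

Throughout the paper, the plant
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R\tag{1}$$
is *normal*, that is, $(A,B)$ is controllable and $A$ is nonsingular. Let $\Omega\ge0$ be the largest imaginary part of an eigenvalue of $A$. Put
$$b(t)\triangleq e^{-At}B,\qquad \mathcal E\triangleq\{p^{\mathrm T}b(\cdot):p\in\mathbb R^n\}.$$
By controllability, $\mathcal E$ is the $n$-dimensional solution space of
$$f^{(n)}+c_{n-1}f^{(n-1)}+\dots+c_0f=0,\qquad c_0=\det A,\tag{2}$$
where the $c_j$ are the coefficients of $\det(\lambda I+A)$. The space $\mathcal E$ is invariant under shifts and differentiation, and it contains no nonzero constant.

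Zeros are counted with multiplicity. A bounded interval containing its left endpoint is a *Chebyshev interval* if every nonzero $f\in\mathcal E$ has at most $n-1$ zeros in it. On such an interval, Hermite interpolation from $\mathcal E$ at $n$ nodes is uniquely solvable, and the vectors $b(t)$ at any $n$ distinct points are independent.

A function has *at most $j$ sign changes* if its domain can be cut into at most $j+1$ intervals, on each of which it is nonnegative or nonpositive almost everywhere. We write $y\asymp z$ if $y/z$ stays between two positive constants.

The first lemma is classical [9]. The second follows from Jacobi's description of least squares solutions; see [10].

**Lemma 1.**

(i) If $\Omega T<\pi$, then $[0,T]$ is a Chebyshev interval. Moreover, there is a positive analytic function $\rho$ on $[0,T]^n$ such that, for every $z\in[0,T]^{n-1}$, the function
$$r_z(t)\triangleq\rho(t,z)\prod_{i=1}^{n-1}(t-z_i)$$
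belongs to $\mathcal E$.

(ii) Let $d$ be a nonzero bounded measurable function with at most $n-1$ sign changes on a Chebyshev interval. Then $\int b(t)d(t)\,dt\ne0$.

*Proof:* See Appendix A. ∎

**Lemma 2.** Let $n\ge2$, $\Omega T<\pi$, $0<s_1<\dots<s_m<T$ with $m\ge n-1$, and $\omega_i>0$. The minimizer $\kappa$ of $\sum_i\omega_if(s_i)^2$ over $f\in\mathcal E$ with $f(0)=1$ satisfies
$$0<(-1)^{n-1}\kappa(T)\le C\max_{|S|=n-1}\ \prod_{i\in S}\frac{T-s_i}{s_i},$$
where $S\subset\{1,\dots,m\}$ and $C$ depends only on the plant and $T$. If $m=n-1$, the minimum is zero.

*Proof:* See Appendix B. ∎

## III. Fast Sampling Problem

### A. SOAV optimal control

Fix a horizon $T>0$, positive weights $w_1,\dots,w_N$ with sum one, and an alphabet
$$\mathbb U=\{\pm U_1,\dots,\pm U_N\},\qquad 0=U_1<\dots<U_N=1,\quad N\ge2.$$
Define
$$L(v)\triangleq\sum_{i=1}^Nw_i\bigl(|v-U_i|+|v+U_i|\bigr),\qquad \ell(v)\triangleq L(v)-L(0).$$
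The *plan* for a state $\xi$ minimizes $\int_0^T\ell(u)\,dt$ subject to (1), $x(0)=\xi$, $x(T)=0$ and $|u|\le1$. Let $W(\xi)$ be the minimum, and let $\mathcal R$ be the compact convex set of feasible states. By [1, Theorem 6 and Lemma 5], $W$ is continuous on $\mathcal R$, and $W(\xi)<T\ell(1)$ if and only if $\xi\in\operatorname{int}\mathcal R$.

The even convex function $\ell$ has slope $a_k=2(w_1+\dots+w_k)$ on $[U_k,U_{k+1}]$. We call $\pm a_1,\dots,\pm a_{N-1}$ the *thresholds*, and write $\bar a\triangleq a_{N-1}$. The map
$$Q(z)\triangleq\operatorname*{arg\,max}_{|v|\le1}\ \bigl(zv-\ell(v)\bigr)$$
is a nondecreasing staircase. Off the thresholds, its value is a single letter. At a threshold $a$, its value is the interval between two adjacent letters, whose length we denote by $\Delta(a)$.

A *contact* of $q\in\mathcal E$ is a time at which $q$ equals a threshold. A *crossing* is a contact with $q'\ne0$. Since $q$ is analytic and is not a nonzero constant, contacts are isolated. Thus $Q(q(\cdot))$ is a step function, and we can define the continuous map
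$$X(q)\triangleq-\int_0^Tb(t)Q(q(t))\,dt.$$
If $X(q)=\xi$, we call $q$ a *multiplier* of $\xi$. We use the following standard form of the optimality conditions; compare [1], [4].

**Lemma 3.** For every $q\in\mathcal E$, the control $Q(q)$ is the unique plan for $X(q)$. Every $\xi\in\operatorname{int}\mathcal R$ has a nonempty convex set of multipliers. The multipliers of the states in a compact subset of $\operatorname{int}\mathcal R$ form a compact set. The plan depends continuously in $L^1$ on $\xi\in\operatorname{int}\mathcal R$.

*Proof:* See Appendix C. ∎

### B. The closed loop

Take sampling instants $0=t_0<t_1<\cdots$ with $t_k\to\infty$ and *mesh* $h=\sup_k(t_{k+1}-t_k)\le T$. On $[t_k,t_{k+1})$, the MPC of [1] applies the initial part of the exact plan for $x(t_k)$. The unused part of a plan, padded with zeros, remains feasible. Hence
$$W(x(t))+\int_{t_k}^t\ell(u(s))\,ds\le W(x(t_k)),\qquad t\ge t_k.\tag{3}$$
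In particular, all closed-loop trajectories from a given $\xi\in\operatorname{int}\mathcal R$ stay in one compact subset of $\operatorname{int}\mathcal R$.

A *fast-sampling limit* is a weak\* limit in $L^\infty(0,\infty)$ of closed-loop inputs with a common initial state and with meshes tending to zero.

**Definition 1 (preservation).** The loop *preserves discreteness* if every fast-sampling limit from every $\xi\in\operatorname{int}\mathcal R$ takes values in $\mathbb U$ almost everywhere.

**Definition 2 (chattering).** The loop *chatters* if there are a nonempty open set $\mathcal O\subset\operatorname{int}\mathcal R$, a compact time interval $I$ of positive length, adjacent letters $v,\hat v$, and constants $c,h_0>0$ such that the following hold for every initial state in $\mathcal O$.

1. Every sampling sequence of mesh $h\le h_0$ produces at least $c/h$ switchings in $I$.
2. If $t_k=kh$ with $h\le h_0$, then on every sampling interval contained in $I$ the input is first $\hat v$ and then $v$, each for a positive time.
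3. Every fast-sampling limit lies strictly between $v$ and $\hat v$ almost everywhere on $I$.

Each plan has a bounded number of switchings, so $1/h$ is the largest possible order under periodic sampling.

**Problem 1.** Determine when the loop preserves discreteness and when it chatters.

## IV. Chattering

### A. A criterion

We call $q\in\mathcal E$ *regular* if

- $0$ is a crossing and $T$ is not a contact;
- all contacts $s_1<\dots<s_m$ in $(0,T)$ are crossings;
- the vectors $b(0),b(s_1),\dots,b(s_m)$ span $\mathbb R^n$.

For regular $q$, define a positive semidefinite form on $\mathcal E$ by
$$\langle f,g\rangle\triangleq\sum_{i=1}^m\frac{\Delta(q(s_i))}{|q'(s_i)|}f(s_i)g(s_i).\tag{4}$$
It is definite on $\{f:f(0)=0\}$. Thus there is a unique minimizer $\kappa$ of $\langle f,f\rangle$ subject to $f(0)=1$, and
$$\langle\kappa,f\rangle=f(0)\langle\kappa,\kappa\rangle,\qquad f\in\mathcal E.\tag{5}$$
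Put $\Delta\triangleq\Delta(q(0))$, $\sigma\triangleq\operatorname{sgn}q'(0)$, $v_T\triangleq Q(q(T))$, and
$$\gamma\triangleq|q'(0)|\langle\kappa,\kappa\rangle,\qquad \theta\triangleq\sigma v_T\kappa(T)-\gamma.\tag{6}$$

**Theorem 1 (chattering criterion).** If some regular $q$ satisfies $0<\theta<\Delta$, then the loop chatters.

*Proof:* Let $v=v_0,v_1,\dots,v_m=v_T$ be the successive values of $Q(q)$ on $(0,T)$. Let $\hat v=v-\sigma\Delta$ be the other endpoint of $Q(q(0))$, and put $s_0=0$ and $s_{m+1}=T$.

For $\tilde q$ near $q$, the crossings $s_0,\dots,s_m$ continue to analytic functions $\tilde s_i$ of $\tilde q$. With $\tilde s_{m+1}=T$, define
$$Y(\tilde q)\triangleq-\hat v\int_0^{\tilde s_0}b\,dt-\sum_{i=0}^mv_i\int_{\tilde s_i}^{\tilde s_{i+1}}b\,dt.$$
Then $Y(\tilde q)=X(\tilde q)$ whenever $\tilde s_0\ge0$. The derivative of $\tilde s_i$ at $q$ in the direction $f$ is $-f(s_i)/q'(s_i)$, so
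$$DY(q)f=-\sum_{i=0}^m\frac{\Delta(q(s_i))}{|q'(s_i)|}f(s_i)b(s_i).\tag{7}$$
This map is invertible by the spanning condition. Hence $\tau\triangleq\tilde s_0\circ Y^{-1}$ is analytic on a neighborhood $\mathcal N$ of $\xi_0=X(q)$. If $\mathcal N$ is small, $x\in\mathcal N$ and $\tau(x)>0$, then by Lemma 3 the plan for $x$ equals $\hat v$ on $(0,\tau(x))$ and $v$ on $(\tau(x),s_1/2)$.

We next compute the rate of change of $\tau$. Write $\kappa=p^{\mathrm T}b$. By (5) and (7),
$$p^{\mathrm T}DY(q)f=-\frac{\Delta+\gamma}{|q'(0)|}f(0),\qquad\text{so}\qquad\nabla\tau(\xi_0)=\frac{\sigma p}{\Delta+\gamma}.$$
Integration by parts and (5) with $f=q'$ give
$$p^{\mathrm T}A\xi_0=\int_0^T\kappa'Q(q)\,dt=v_T\kappa(T)-v-\langle\kappa,q'\rangle=\sigma\theta-v.$$
Since $p^{\mathrm T}B=1$, we obtain
$$\nabla\tau(\xi_0)^{\mathrm T}(A\xi_0+Bu)=\frac{\theta+\sigma(u-v)}{\Delta+\gamma}.\tag{8}$$
This number lies in $(0,1)$ for $u=v$ and in $(-1,0)$ for $u=\hat v$. After shrinking $\mathcal N$, there is $\eta\in(0,1)$ such that, along trajectories in $\mathcal N$,
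$$\eta\le\dot\tau<1\ \text{ if }u=v,\qquad -1<\dot\tau\le-\eta\ \text{ if }u=\hat v.\tag{9}$$

Choose $t_*>0$ and an open ball about $\xi_0$ from which no trajectory with $|u|\le1$ leaves $\mathcal N$ during $[0,2t_*]$. Let $\mathcal O$ be the part of the ball where $0<\tau<\eta t_*$. It is nonempty, open and contained in $\mathcal R$. Put $I=[t_*,2t_*]$ and $h_0=\min\{s_1,\eta t_*\}/2$.

Start in $\mathcal O$ with mesh $h\le h_0$, and write $\tau_k=\tau(x(t_k))$ and $h_k=t_{k+1}-t_k$. If $\tau_k>0$, the letter $\hat v$ is applied for the time $\min\{\tau_k,h_k\}$. By (9), $\tau$ therefore remains positive. There are two possibilities.

- If $\tau_k\ge h_k$, then $\tau$ decreases at rate at least $\eta$ throughout the sampling interval.
- If $\tau_k<h_k$, then $\tau$ first decreases, and then increases at a rate below one for the time $h_k-\tau_k$. Thus $\tau<h_k$ throughout.

It follows that $\tau_k<h$ at some instant $t_k<t_*$, and that $\tau<h$ from then on. Hence
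$$0<\tau(x(t))<h,\qquad t\in I.\tag{10}$$
By (9) and (10), the input is constant on subintervals of $I$ of length at most $h/\eta$. This gives property 1 with $c=\eta t_*/2$. Property 2 is immediate from (10).

Finally, a limit trajectory satisfies $\tau=0$ on $I$, so $\nabla\tau(x)^{\mathrm T}(Ax+Bu)=0$ almost everywhere there. This expression is affine in $u$ and has opposite signs at $v$ and $\hat v$, which proves property 3. ∎

By (8), the equivalent control at $\xi_0$ is $v-\sigma\theta$, so $\theta/\Delta$ is the duty ratio of the modulation at that state.

### B. Horizons shorter than a half-period

We now show that the criterion is met regardless of the letters and weights. The hypothesis $\Omega T<\pi$ holds for every $T$ when $A$ has real spectrum.

**Theorem 2 (unavoidable chattering).** Assume $\Omega T<\pi$. The loop chatters in each of the following cases:

(i) $n\ge4$;

(ii) $n=3$ and $N\ge3$;

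(iii) $n\in\{2,3\}$ and $\det A<0$;

(iv) $n=2$, $N\ge4$, and $T$ is sufficiently small.

*Proof:* (i) Let $a$ be the second largest threshold. Choose $f_0,f_1\in\mathcal E$ with $(f_0(0),f_0'(0))=(1,0)$ and $(f_1(0),f_1'(0))=(0,1)$. For small $\delta>0$, put $z=(0,0,T-\delta,\dots,T-(n-3)\delta)$ and
$$q(t)=af_0(t)+\delta^{2-n}\rho(t,z)\,t^2\prod_{j=1}^{n-3}(T-j\delta-t).\tag{11}$$
Then $q\in\mathcal E$ by Lemma 1. At a contact, the last term of (11) is bounded independently of $\delta$. This locates all contacts.

On $(0,T/2]$, a contact has $t=O(\delta^{(n-2)/2})$, and in that range $q'(t)\asymp\delta^{2-n}t$. So there is exactly one contact, a crossing of $\bar a$ at $s_1\asymp\delta^{(n-2)/2}$.

On $[T/2,T]$, all but at most one of the factors $T-j\delta-t$ have modulus at least $\delta/2$. A contact therefore lies within $O(\delta^2)$ of one of the points $T-j\delta$. In each such neighborhood $|q'|\asymp\delta^{-2}$, and $q$ crosses each of the $2N-2$ thresholds exactly once. Also $(-1)^{n-3}q(T)\asymp\delta^{-1}$, so $v_T=(-1)^{n-1}$.

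The number of crossings in $(0,T)$ is thus
$$m=1+(2N-2)(n-3)\ge2n-5\ge n-1.$$
Among any $n-1$ of them, at least $n-2$ lie within $O(\delta)$ of $T$. Lemma 2, applied to the form (4), yields
$$0<v_T\kappa(T)=O(\delta^{n-2}/s_1)=O(\delta^{(n-2)/2}).$$
Fix $\delta$ so that $v_T\kappa(T)<\Delta(a)$.

The function $q$ fails to be regular only because $q'(0)=0$. Replace it by $q+\varepsilon f_1$ with small $\varepsilon>0$. Since $q'\ge0$ and $f_1'>0$ to the right of and near $0$, no new contact appears. The new function is regular with $\sigma=1$. As $\varepsilon\to0$, we have $\gamma\to0$ and $\theta\to v_T\kappa(T)\in(0,\Delta)$. Theorem 1 applies.

For the remaining cases it suffices to find $q\in\mathcal E$ with the following property:

> $(\ast)$ The contacts in $[0,T]$ are $0$, $T$ and exactly $n-2$ interior points. All are crossings, and $(-1)^{n-1}\sigma Q(q(t))>0$ for $t$ slightly larger than $T$.

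Indeed, adding a small multiple of $r_{(0,\dots,0)}$ keeps $q(0)$ fixed and moves the last crossing slightly to the left of $T$. Then $m=n-1$. By Lemma 2, $\gamma=0$, and $\theta$ is positive and arbitrarily small.

(ii) Take $f\in\mathcal E$ with $f(0)=a_{N-2}$ and $f(T)=\bar a$, and put $q=f-\Lambda r_{(0,T)}$. For large $\Lambda$, the function $q$ starts with positive slope, crosses $\bar a$ once, and stays above it until it returns at $T$ with negative slope. The letter just after $T$ is $U_{N-1}>0$, so $(\ast)$ holds.

(iii) For $a>0$ and $z\in[0,T]^n$, let $q_z\in\mathcal E$ be the Hermite interpolant of the constant $a$ at $z_1,\dots,z_n$. Since $q_z'$ is a nonzero element of $\mathcal E$, Rolle's theorem shows that $q_z-a$ has no further zero in $[0,T]$. The divided difference
$$\frac{q_z(t)-a}{\prod_i(t-z_i)}$$
is therefore continuous and nowhere zero on $[0,T]^{n+1}$. At the origin it equals $-a\det A/n!$ by (2), so it is positive everywhere.

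For $n=3$, take $a=\bar a$ and $z=(0,s,T)$ with $s$ close to $T$. Then $q_z>\bar a$ on $(0,s)$, and on $(s,T)$ it lies below $\bar a$ by only $O((T-s)^2)$. We have $\sigma=1$, and the letter after $T$ is $1$.

For $n=2$, take $a=a_1$ and $z=(0,T)$. Then $q_z<a_1$ on $(0,T)$. Also $q_z>0$, because it is positive at both ends and has at most one zero. We have $\sigma=-1$, and the letter after $T$ is $U_2$. In both cases $(\ast)$ holds.

(iv) Let $q(0)=a_3$ and $q(T)=a_2$. As $T\to0$, we have $Tq'\to a_2-a_3$ uniformly on $[0,T]$. Thus $q'<0$ for small $T$, and the letter after $T$ is $U_2$. Again $(\ast)$ holds. ∎

### C. Arbitrary horizons

For longer horizons the sign of $\kappa(T)$ is no longer known. We bypass this difficulty by constructing two multipliers with the same sign of $\kappa(T)$ and opposite values of $\sigma$.

We call $A$ *nonresonant* if $e^{-As}\notin\operatorname{span}\{I,A\}$ for every real $s\ne0$. Resonance confines the spectrum to the roots of one equation in the three-parameter family $e^{-\lambda s}=\alpha+\beta\lambda$. Hence almost every matrix of order at least four is nonresonant.

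**Theorem 3 (arbitrary horizons).** Let $A$ be nonresonant. Assume that $n\ge8$, or that $n\ge6$ and $N\ge3$. Then, for fixed alphabet and weights, the loop chatters for all but finitely many horizons in each bounded interval.

We use three facts about sets definable from polynomials and analytic functions restricted to compact boxes [11]. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection. A definable function on a definable manifold is $C^1$ on a dense open subset.

*Proof:* On a bounded range of horizons, the number of contacts is uniformly bounded, by Lemma 1 applied to $q'$ on short subintervals. Thus the horizons in this range that satisfy the hypothesis of Theorem 1 form a definable set. It suffices to find one such horizon in any given bounded open interval $J\subset(0,\infty)$.

Let $g\in\mathcal E$ have a zero of order exactly $n-1$ at $0$. Then $g,\dots,g^{(n-1)}$ is a basis of $\mathcal E$, and
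$$\mathcal F\triangleq\{f\in\mathcal E:f(0)=f'(0)=f''(0)=0\}=\operatorname{span}\{g,\dots,g^{(n-4)}\}$$
contains $g,g',g''$. Shrink $J$ so that $g$ and the Wronskians of $(g,g')$ and $(g,g',g'')$ do not vanish on it.

*Step 1: A degenerate multiplier.* For a sign $\nu$, let $\mathcal M$ be the set of pairs $(q,t)\in\mathcal E\times J$ satisfying
$$q(0)=-\bar a,\quad q'(0)=q''(0)=0,\quad q(t)=\nu\bar a,\quad q'(t)=0\tag{12}$$
and the following open conditions:

- $q'''(0)>0$ and $\nu q''(t)>0$;
- $b(0),b'(0),b(t)$ and the vectors $b(s)$ at the crossings $s\in(0,t)$ span $\mathbb R^n$.

For each $t$, the five linear conditions (12) are independent, by the choice of $J$. So $\mathcal M$ is a manifold whose projection to $J$ is open. We show that it is nonempty for some $\nu$.

Fix $t\in J$. By the Wronskian conditions, there is exactly one element of $\mathcal E$, up to scale, with a zero of order at least $n-3$ at $0$ and at least two at $t$. Both orders are exact. Splitting the node at $0$ gives $r\in\mathcal E$ with an exactly triple zero at $0$, an exactly double zero at $t$, and $n-6$ simple positive zeros as close to $0$ as we like. Normalize $r'''(0)>0$, and put $\nu=\operatorname{sgn}r''(t)$.

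Let $f$ satisfy (12), and take $q=f+\Lambda r$ with $\Lambda$ large. Then $q$ crosses the other $2N-3$ thresholds just after $0$, and it crosses all $2N-2$ thresholds near each of the simple zeros. By the assumption on $n$ and $N$,
$$(2N-3)+(2N-2)(n-6)\ge n-3.$$
A nonzero element of $\mathcal E$ with a double zero at $0$ and $n-3$ further zeros close enough to $0$ is, after scaling, close to $g$. It therefore does not vanish at $t$. This proves the spanning condition, so $(q,t)\in\mathcal M$.

*Step 2: Removing other tangencies.* We claim that, for some $(q,t)\in\mathcal M$, every contact in $(0,t)$ is a crossing. Otherwise, on a connected open subset of $\mathcal M$ there is a $C^1$ function $s\in(0,t)$ such that $q(s)$ is a fixed threshold and $q'(s)=0$.

The $q$-components of the tangent vectors to $\mathcal M$ fill $\mathcal F_t\triangleq\{f\in\mathcal F:f(t)=0\}$. Differentiating $q(s)$ gives $f(s)=0$ on $\mathcal F_t$. Hence, with $\lambda=g(s)/g(t)$,
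$$f(s)=\lambda f(t),\qquad f\in\mathcal F.\tag{13}$$
For $f=g$ and $f=g'$, both $f$ and $f'$ belong to $\mathcal F$. Differentiating (13) along $\mathcal M$ therefore gives
$$\lambda f'(t)(ds-dt)=f(t)\,d\lambda.$$
The Wronskian condition implies $d\lambda=0$ and $\lambda(ds-dt)=0$.

If $\lambda\ne0$, then $P=s-t$ is a nonzero constant, and $g(\cdot+P)=\lambda g$ by analyticity. Thus $e^{-AP}=\lambda I$, contrary to nonresonance.

If $\lambda=0$, then $g(s)=0$, so $s$ is constant. Differentiating $q'(s)=0$ gives $f'(s)=0$ on $\mathcal F_t$. These hyperplanes vary with $t$, so every $f\in\mathcal F$ has a double zero at $s$. Then $g(\cdot+s)$ vanishes to order at least $n-2$ at $0$, and is a combination of $g$ and $g'$. Thus $e^{-As}\in\operatorname{span}\{I,A\}$, again a contradiction.

*Step 3: Two perturbations.* Fix $(q,t)$ as in Step 2. Let $\langle\cdot,\cdot\rangle_0$ be the form (4) built on the crossings in $(0,t)$. By the spanning condition, it has a unique minimizer $\varphi$ subject to $f(0)=f(t)=0$ and $f'(0)=1$. Choose $T_1\in J$ with $T_1>t$, such that $\nu q>\bar a$ on $(t,T_1]$ and $\varphi(T_1)\ne0$.

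Let $z\in\{-1,2\}$. Since the conditions (12) are independent, there is a continuous family $q_{\varepsilon,\eta}\in\mathcal E$ with $q_{0,0}=q$ that takes the value $-\bar a$ at $0,\varepsilon,z\varepsilon$ and the value $\nu\bar a$ at $t-\eta,t$. For small positive $\varepsilon,\eta$, this function is regular for every horizon $T\in(t,T_1]$. It has $\sigma=\operatorname{sgn}z$ and $v_T=\nu$, and its $\kappa$ and $\gamma$ do not depend on $T$.

First let $\eta\to0$. The weights in (4) at $t-\eta$ and $t$ are $\asymp1/\eta$, and their contribution is $O(\eta)$ for a fixed $f$ with $f(t)=0$. Hence $\kappa$ tends to the minimizer $\kappa_\varepsilon$ of the remaining terms subject to $f(0)=1$ and $f(t)=0$. The minimum values converge as well.

Now let $\varepsilon\to0$. The slopes of $q_{\varepsilon,0}$ at $0,\varepsilon,z\varepsilon$ have modulus asymptotic to positive multiples of $\varepsilon^2$. Fix $f_0\in\mathcal E$ with $f_0(0)=1$ and $f_0(t)=0$. Write the competitors for $\kappa_\varepsilon$ as $f_0+\psi/\varepsilon$, where $\psi(0)=\psi(t)=0$. Multiplied by $\varepsilon^2$, the objective converges coefficientwise to
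$$\sum_{j\in Z}\omega_j\bigl(1+j\psi'(0)\bigr)^2+\langle\psi,\psi\rangle_0,$$
where $\omega_j>0$, $Z=\{1\}$ if $z=-1$, and $Z=\{1,2\}$ if $z=2$. This quadratic function is strictly convex. Its minimizer is $-c_z\varphi$, where
$$c_z=\frac{\sum_jj\omega_j}{\sum_jj^2\omega_j+\langle\varphi,\varphi\rangle_0}>0.$$
Thus, for both values of $z$, we have $\varepsilon\kappa_\varepsilon\to-c_z\varphi$, and $\gamma$ stays bounded.

Choose $z$ so that $-\sigma\nu\varphi(T_1)>0$. Take $\varepsilon$ small, and then $\eta$ small. The continuous function $\theta(T)=\sigma\nu\kappa(T)-\gamma$ exceeds $\Delta$ at $T_1$. It is below $\Delta$ near $t$, because $\kappa(t)\to0$ as $\eta\to0$. Hence $0<\theta(T)<\Delta$ for some $T\in J$. ∎

## V. Preservation of Discreteness

In this section, we show that the exceptions in Theorem 2 are real. We need two properties of fast-sampling limits.

**Lemma 4.** Let $u$ be a fast-sampling limit from a state in $\operatorname{int}\mathcal R$, with trajectory $x$.

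(i) For $s\le t$, we have $W(x(t))+\int_s^t\ell(u)\le W(x(s))$.

(ii) At every Lebesgue point $t$ of $u$, the state $x(t)$ has a multiplier $q$ with $u(t)\in Q(q(0))$.

*Proof:* See Appendix D. ∎

**Theorem 4 (preservation).** The loop preserves discreteness in each of the following cases:

(i) $n=1$;

(ii) $n+N\le5$, and all eigenvalues of $A$ are real and positive;

(iii) $n+N\le5$, $\det A>0$, $T\le1$, $\Omega T<\pi$, and $3T\sum_{j=0}^{n-1}|c_j|\le1$;

(iv) $N=2$, $T=\pi$, $n$ is even, and the eigenvalues of $A$ are $\pm\mathrm i,\pm3\mathrm i,\dots,\pm(n-1)\mathrm i$.

*Proof:* In case (iv), the elements of $\mathcal E$ are trigonometric polynomials of degree at most $n-1$ with $f(t+\pi)=-f(t)$. Hence $[0,T)$ is a Chebyshev interval in all four cases. Suppose that a fast-sampling limit $u$ lies outside $\mathbb U$ on a set of positive measure.

*Step 1: Two nearby plans.* Call the sequence of letters of a plan its *word*. There are countably many words. By Lemma 4, there are a threshold $a$, a word $(v_0,\dots,v_m)$, and uncountably many Lebesgue points $t$ such that

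- $u(t)\in\operatorname{int}Q(a)$;
- $x(t)$ has a multiplier $q_t$ with $q_t(0)=a$;
- the plan for $x(t)$ has the given word.

One of these points is a limit of others from the right. Shift time so that it is $0$, and let $\varepsilon\downarrow0$ run through the others.

If $n=1$, then $q_\varepsilon=q_0$, and hence $x(\varepsilon)=x(0)$. Since $u(0)\ne0$, this contradicts Lemma 4(i) and proves (i). From now on let $n\ge2$.

Put $q=q_0$, $\tilde q=q_\varepsilon(\cdot-\varepsilon)$, $v=v_0$ and $v_T=v_m$. Let $\sigma$ be the sign of $q-a$ just after $0$. Then $v$ is an endpoint of $Q(a)$, and
$$\sigma(u(0)-v)<0.\tag{14}$$
Let $s_1,\dots,s_m$ be the switching times of $Q(q)$. The plans for $x(\varepsilon)$ have the same word and converge in $L^1$, so their switching times converge to the $s_i$.

Two controls steer $x(0)$ to zero on $[0,T+\varepsilon]$. The first is $u$ on $[0,\varepsilon]$ followed by $Q(\tilde q)$. The second is $Q(q)$ on $[0,T]$ followed by zero. Let $d$ be the first minus the second. For small $\varepsilon$,
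$$\int_0^{T+\varepsilon}b\,d\,dt=0,\qquad d=u-v\ \text{ on }(0,\varepsilon),\qquad d=v_T\ \text{ on }(T,T+\varepsilon).\tag{15}$$

*Step 2: Consequences of (15).* Suppose $m\le n-1$. Let $\mu_i$ be the integral of $d$ between the two $i$th switching times. Then
$$\varepsilon(u(0)-v)b(0)+\varepsilon v_Tb(T)+\sum_i\mu_ib(s_i)=o\Bigl(\varepsilon+\sum_i|\mu_i|\Bigr).$$
The $b(s_i)$ are independent, so $\mu_i=O(\varepsilon)$. Therefore
$$(u(0)-v)b(0)+v_Tb(T)\in\operatorname{span}\{b(s_1),\dots,b(s_m)\}.\tag{16}$$

Suppose instead $m\ge n$. The word fixes the values of a multiplier at the $s_i$, so $q$ is the only multiplier of $x(0)$. By Lemma 3, the multipliers of nearby states are close to $q$. Lemma 4(ii) then gives $u\in Q(a)$ almost everywhere on $(0,\varepsilon)$. Put $e=\tilde q-q\in\mathcal E$. Since $Q$ is monotone and $e(\varepsilon)=a-q(\varepsilon)$, we obtain
$$\sigma d\le0\ \text{ on }(0,\varepsilon),\qquad\sigma e(\varepsilon)<0,\qquad d\,e\ge0\ \text{ on }(\varepsilon,T).\tag{17}$$
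By (14), $d$ is not zero on $(0,\varepsilon)$.

*Step 3: Cases (ii) and (iii).* Here $[0,T+\varepsilon]$ is a Chebyshev interval for small $\varepsilon$. We first show that
$$m\ge n-1,\qquad(-1)^{n-1}\sigma v_T>0.\tag{18}$$

If $m\le n-2$, the vectors in (16) are independent, contrary to (14). If $m=n-1$, then (16) gives $(u(0)-v)r(0)+v_Tr(T)=0$ for $r=r_{(s_1,\dots,s_m)}$. Since $r(T)/r(0)$ has sign $(-1)^{n-1}$, (18) follows from (14).

If $m\ge n$, cut $(0,T)$ at the sign changes of $e$ in $(\varepsilon,T)$. By (17), this gives at most $n$ intervals on which $d$ has alternating weak signs, starting with $-\sigma$. By Lemma 1(ii) and (15), there must be exactly $n$ of them, and $v_T$ must be strictly opposite in sign to the last. This is (18).

By symmetry we may assume $v_T>0$. Then $q(T)\ge a_1$ and $\sigma=(-1)^{n-1}$. We claim that $q'$ changes sign at most $n-2$ times in $(0,T)$. Otherwise it has $n-1$ simple zeros $z_i$ there and no other zero in $[0,T]$, so $q'(T)>0$.

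In case (ii), $q(t)\to0$ as $t\to\infty$. Thus $q'$ has another zero after $T$, contrary to Lemma 1 with $\Omega=0$.

In case (iii), put $M=\max_{[0,T]}|q^{(n)}|$. By Rolle's theorem, each of $q',\dots,q^{(n-1)}$ vanishes in $(0,T)$. These derivatives and $q-q(T)$ are therefore bounded in modulus by $TM$. From (2),
$$|q^{(n)}(t)+c_0q(T)|\le M/3,\qquad t\in[0,T].$$
Since $c_0q(T)>0$, this implies $c_0q(T)\ge2M/3$, and then $q^{(n)}\le0$ on $[0,T]$. The interpolation remainder formula gives, for some $\zeta\in[0,T]$,
$$q'(T)=\frac{q^{(n)}(\zeta)}{(n-1)!}\prod_i(T-z_i)\le0.$$
This contradiction proves the claim.

If $n=2$, then $q$ is strictly decreasing and $m\ge1$. Hence $q(0)>q(s_1)>q(T)\ge a_1$. This requires three positive thresholds, contrary to $N\le3$.

If $n=3$, then $N=2$. The function $q$ starts at $\pm a_1$, increases, and then possibly decreases to a value at least $a_1$. Its word is $(1)$ or $(0,1)$, contrary to $m\ge2$.

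*Step 4: Case (iv).* By symmetry let $a=a_1$. Then $0<u(0)<1$ and $v\in\{0,1\}$. Since $q(\pi)=-a_1$, we have $v_T\in\{0,-1\}$.

If $m\le n-1$, then (16) and $b(\pi)=-b(0)$ give $u(0)=v+v_T$. This is impossible, as $v+v_T$ is an integer.

If $m\ge n$, define $\hat d=u-v-v_T$ on $(0,\varepsilon)$ and $\hat d=d$ on $(\varepsilon,\pi)$. Then $\hat d\ne0$, and (15) gives $\int_0^\pi b\hat d\,dt=0$. Unless $(v,v_T)=(1,-1)$, we still have $\sigma\hat d\le0$ on $(0,\varepsilon)$. By (17), $\hat d$ then has at most $n-1$ sign changes.

If $(v,v_T)=(1,-1)$, then $\hat d\ge0$ on $(0,\varepsilon)$, and $\tilde q(0)=-\tilde q(\pi)\ge a_1$. Thus $e(0)\ge0>e(\varepsilon)$, which leaves at most $n-2$ zeros of $e$ in $(\varepsilon,\pi)$. Again $\hat d$ has at most $n-1$ sign changes. In both cases we contradict Lemma 1(ii). ∎

Part (iv) shows that the horizon hypothesis of Theorem 2(i) cannot simply be deleted, in any even order $n\ge4$. For short horizons, the preceding results solve Problem 1.

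**Theorem 5 (classification).** Fix a normal plant, an alphabet and positive weights. There is $T_0>0$ such that, for every $T\in(0,T_0)$, the loop preserves discreteness if and only if
$$n=1,\qquad\text{or}\qquad\det A>0\ \text{ and }\ n+N\le5.$$
In all other cases it chatters.

*Proof:* Theorem 4(i) and (iii) cover the listed cases, and Theorem 2 covers all the others. ∎

## VI. Examples

### A. Saddle plants

Definition 2 concerns an open set of states and a finite time interval. For second-order saddles with three letters, the modulation occurs from almost every initial state and never stops.

**Theorem 6 (perpetual modulation).** Let $n=N=2$, $\det A<0$, $T>0$ and $t_k=kh$. Let $\xi\in\operatorname{int}\mathcal R$ lie outside the curve $\{\pm\int_0^sb\,dt:0\le s\le T\}$, and let $u_0$ be its plan. If $0<h<T-\|u_0\|_1$, then on every sufficiently late sampling interval the input is first $\pm1$ and then $0$, each for a positive time.

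The bound $T-\|u_0\|_1$ is positive because $\xi$ is an interior point.

*Proof:* Every $q\in\mathcal E$ has the form $\alpha e^{-\lambda t}+\beta e^{\mu t}$ with $\lambda,\mu>0$. Either $q$ is monotone or $|q|$ is convex, so $\{|q|<a_1\}$ is an interval. Thus the $k$th plan $u_k$ consists of an initial pulse of length $\tau_k\ge0$, a gap, and a terminal pulse of length $\varrho_k\ge0$. The assumption on $\xi$ gives $\varrho_0>0$. By (3),
$$\|u_{k+1}\|_1\le\|u_k\|_1-\min\{\tau_k,h\}.$$
Hence $\tau_k+\varrho_k<T-h$ for all $k$, and $\tau_k<h$ for all large $k$.

Suppose $\varrho_k>0$ and $\varrho_{k+1}=0$. Then $u_{k+1}$ is supported in $[0,T-h]$, so it can replace the unused part of $u_k$ at no greater cost. By uniqueness it equals that part. This is impossible, since the unused part has a pulse separated from both $0$ and $T$. Therefore $\varrho_k>0$ for all $k$.

Suppose now that $\tau_k<h$ and $\tau_{k+1}=0$. Then a single pulse on $[T-h-\varrho_k,T-h]$ and a single pulse on $[T-\varrho_{k+1},T]$ steer the same state to zero, with $\varrho_{k+1}\le\varrho_k$. Their difference is nonzero and has at most one sign change, contrary to Lemma 1(ii). Thus $0<\tau_k<h$ for all large $k$. ∎

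The plant simulated in [5, Example 1] is a discretization of $\ddot y=y+u$, and Theorem 6 proves a continuous-time counterpart of that observation. For this plant, take $q(0)=q(T-\varrho)=a_1$. Then (6) gives
$$\kappa(t)=\frac{\sinh(T-\varrho-t)}{\sinh(T-\varrho)},\qquad\theta=\frac{\sinh\varrho}{\sinh(T-\varrho)}.$$
For $0<\varrho<T/2$, this is the duty ratio at the state whose plan is a single terminal pulse of length $\varrho$.

### B. The harmonic oscillator

Consider $\ddot y=-y+u$ with $N=2$. By Theorem 4, the loop preserves discreteness for short horizons and for $T=\pi$.

Now let $T=j\pi+s$, with an integer $j\ge1$ and $0<s<\pi$. For $w\in(s,\pi)$, the function $q(t)=a_1\cos(t-w/2)/\cos(w/2)$ is regular, and
$$\langle f,f\rangle=\frac{j}{|q'(0)|}\bigl(f(0)^2+f(w)^2\bigr),\qquad\kappa(t)=\frac{\sin(w-t)}{\sin w},\qquad\theta=\frac{\sin(w-s)}{\sin w}-j.$$
As $w$ runs from $s$ to $\pi$, the number $\theta$ runs from $-j$ to $+\infty$. By Theorem 1, the loop chatters for every $T>\pi$ that is not a multiple of $\pi$. Lengthening the horizon can therefore destroy discreteness, and the restriction on $T$ in Theorem 5 is needed.

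## VII. Conclusion

In this paper, we have shown that SOAV predictive control can turn exactly discrete-valued plans into pulse-width modulation. For normal single-input plants of order at least four with $\Omega T<\pi$, no choice of positive weights or of a symmetric alphabet containing zero prevents this. For nonresonant plants with $n\ge8$, or with $n\ge6$ and $N\ge3$, it occurs at all horizons outside a discrete set. For sufficiently short horizons, discreteness is preserved exactly when $n=1$, or $\det A>0$ and $n+N\le5$.

We have not classified all long horizons, in particular for plants of low order. The open sets produced by Theorems 2 and 3 may be small. Theorem 4 concerns the values of the limit input, and does not give a bound on the number of switchings that is uniform in the sampling period.

## Appendix A: Proof of Lemma 1

(i) The operator in (2) is a product of real factors of orders one and two. A second-order factor with roots $\alpha\pm\mathrm i\omega$ annihilates $e^{\alpha t}\cos\omega(t-T/2)$, which is positive on $[0,T]$. It therefore splits there into two first-order factors with smooth real coefficients.

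By Rolle's theorem, each first-order factor lowers the number of zeros by at most one. If $f\in\mathcal E$ has $n$ zeros, then $f$ and its successive images under the first $n-1$ factors all have a zero. The last image solves a homogeneous first-order equation, so it vanishes identically. Working backwards gives $f=0$.

The quotient of $\det[b(t),b(z_1),\dots,b(z_{n-1})]$ by the Vandermonde determinant of $(t,z)$ is analytic. By the zero bound, it does not vanish on $[0,T]^n$. Up to sign, it is the required $\rho$.

(ii) Merge adjacent intervals so that the weak signs of $d$ alternate, with $j\le n-1$ cut points. Choose a nonzero $f\in\mathcal E$ that vanishes at the cut points and to order $n-1-j$ at the left endpoint. It has no further zeros, so it changes sign exactly at the cut points. Hence $\int f\,d\,dt\ne0$. ∎

## Appendix B: Proof of Lemma 2

Write $f=f_0+\sum_{j=1}^{n-1}y_jf_j$, where $f_0(0)=1$ and the $f_j$ form a basis of $\{f\in\mathcal E:f(0)=0\}$. The problem is to minimize $\|Hy-e\|^2$, where $H_{ij}=\sqrt{\omega_i}f_j(s_i)$ and $e_i=-\sqrt{\omega_i}f_0(s_i)$. Every submatrix $H_S$ with $n-1$ rows is invertible by Lemma 1. Cramer's rule and the Cauchy–Binet formula give
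$$y=\frac{\sum_S(\det H_S)^2H_S^{-1}e_S}{\sum_S(\det H_S)^2}.$$
Thus $\kappa$ is a convex combination of the functions $r_z/r_z(0)$ with $z=(s_i)_{i\in S}$. Evaluating at $T$ proves the estimate with $C=\max\rho/\min\rho$. If $m=n-1$, then $\kappa$ vanishes at every $s_i$. ∎

## Appendix C: Proof of Lemma 3

If $u$ is feasible for $X(q)$, then $\int qu\,dt=\int qQ(q)\,dt$. Away from the contacts,
$$\ell(u)-qu\ge\ell(Q(q))-qQ(q),$$
with equality only if $u=Q(q)$. Integration proves optimality and uniqueness.

The function
$$\Phi(p)=\int_0^T\max_{|v|\le1}\bigl(v\,p^{\mathrm T}b(t)-\ell(v)\bigr)\,dt$$
is convex and $C^1$, with $\Phi(0)=0$ and $\nabla\Phi(p)=-X(p^{\mathrm T}b)$. The multipliers of $\xi$ thus correspond to the minimizers of $\Phi(p)+p^{\mathrm T}\xi$. Since $\int_0^T|p^{\mathrm T}b|\,dt$ is the support function of $\mathcal R$, we have for $\xi\in\operatorname{int}\mathcal R$
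$$\Phi(p)+p^{\mathrm T}\xi\ge\operatorname{dist}(\xi,\partial\mathcal R)\,\|p\|-T\ell(1).$$
So the minimizers exist, form a convex set, and satisfy $\|p\|\le T\ell(1)/\operatorname{dist}(\xi,\partial\mathcal R)$. Together with the continuity of $X$, this proves compactness. Continuity of the plan follows from compactness, uniqueness, and the continuity of $q\mapsto Q(q)$ in $L^1$. ∎

## Appendix D: Proof of Lemma 4

Weak\* convergence of the inputs implies locally uniform convergence of the trajectories. Part (i) follows from (3), the continuity of $W$, and the weak\* lower semicontinuity of $\int\ell(u)$.

For (ii), let $F$ be the union of $Q(q(0))$ over all multipliers $q$ of $x(t)$. These multipliers form a compact convex set, so $F$ is a compact interval.

A sampled input at time $s\in[t_k,t_{k+1})$ belongs to $Q(q_k(s-t_k))$, where $q_k$ is a multiplier of the sampled state at $t_k$. Fix $\varepsilon>0$. By Lemma 3 and the closedness of the graph of $Q$, this input lies within $\varepsilon$ of $F$ whenever $s$ is close enough to $t$ and the mesh is small enough along the approximating sequence. The closed $\varepsilon$-neighborhood of $F$ is an interval, so the limit $u$ lies in it almost everywhere near $t$. Since $t$ is a Lebesgue point and $\varepsilon$ is arbitrary, $u(t)\in F$. ∎
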